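# A Sharp Worst-Case Threshold for Predicting the Optimal Values of Similar Linear Programming Problems using Boosting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee and Roy (2015) accelerate repeated integer programs by predicting the optima of similar linear programming (LP) problems with boosting trees. We determine how small the worst-case error of such a prediction can be. Let the constraints be fixed and have size $n$, let the feasible points have norm at most $r$, and let the cost vector vary in a Euclidean ball of radius $\rho$. For every fixed $\eta>0$, a sum of trees with $O(n\log n)$ leaves predicts the optimal value within $(1/2+\eta)\rho r$ by imitating an affine function. We show that the constant $1/2$ is a threshold. For all large $n$, there is a sparse LP with constraint data in $\{0,\pm1\}$ on which error $\epsilon\rho r$ requires $(1/\epsilon)^{\Omega(n)}$ leaves, for every $\epsilon\le 1/2-\eta$. A lookup table matches this bound up to the constant in the exponent. The lower bound allows arbitrary real leaf values and unlimited training data. It holds for arbitrarily similar problems, for the mean error under a suitable distribution, and for the integer optimum as well. With limits on depth and total weight, the threshold also holds for oblique trees, shallow networks and radial kernels. The constants are very poor, so the results are asymptotic.

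**Keywords:** Linear programming, boosting trees, lower bounds, approximate degree, secret sharing

## 1. Introduction

Many planning systems solve one optimization model again and again with slightly different data. The Boost-LP algorithm of Banerjee and Roy (2015) exploits this repetition. It groups LP problems whose data are close in a relative Euclidean sense, called *ξ-similar* problems, and fits one sum of regression trees per decision variable. Its estimates then replace exact LP solutions inside branch and bound. Pruning relies on an absolute bound on the error of the estimated objective value. The authors derive such a bound and suggest tightening it with more trees, more leaves and denser training data.

The simplest setting in which to test this suggestion is one where only the costs change, as when a fixed schedule is re-optimized under new prices. Suppose that the costs move by at most $\rho$ and that feasible points have norm at most $r$. The value of one stored problem then predicts all the others within $\rho r$, and an affine function does so within $\rho r/2$. We ask what trees can add to this.

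There is reason to hope that they add a lot. The optimal value is concave and Lipschitz, and it has a short description. Parity, the usual hard function for trees, is no obstacle at this scale: adding a parity constraint to the unit cube changes the optimum by at most the smallest absolute cost coefficient. A hard example must instead hide a signal worth almost the whole of $\rho r$. A small LP must detect that signal even though it may use fractional solutions.

We construct such an example. Let $M(n,\epsilon)$ be the number of leaves that a sum of axis-aligned trees needs, in the worst case over LPs of size $n$ and balls of costs, to achieve uniform error $\epsilon\rho r$. For fixed $\eta>0$ and large $n$, we prove

$$
M(n,\epsilon)=O(n\log n)\quad\text{if }\epsilon\ge\tfrac12+\eta,
\qquad\quad
\epsilon^{-\delta n}\le M(n,\epsilon)\le\epsilon^{-5n}\quad\text{if }0<\epsilon\le\tfrac12-\eta,
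$$

where $\delta>0$ depends only on $\eta$. Thus, between near-linear and exponential model size, the worst-case error essentially does not improve. The lower bound permits polynomials of degree $\delta n$ in the leaves. It therefore covers the estimate formed by Boost-LP, which predicts a solution and multiplies it by the costs.

The main step is an LP of linear size together with two distributions of cost vectors. The distributions agree on every set of $\Omega(n)$ coordinates, yet the optimal value is typically near the top of its range under one and near the bottom under the other.

## 2. Related Work

Three lines of work bear on our question. We describe what each provides and which of its ideas we use.

**Learned solvers:** Besides Boost-LP, there are methods that predict active sets or solution strategies (Misra et al., 2022; Bertsimas and Stellato, 2021). Guyard et al. (2026) study exact linear decision tree policies and note that an explicit tree needs a leaf for every optimal vertex. Cheng and Basu (2026) show that small errors in learned branching scores can change the size of a search tree exponentially. These results concern exact solutions or the search process. They do not limit the accuracy with which a sum of trees can estimate the optimal value.

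**Lower bounds for regression models:** Tan et al. (2022) prove lower bounds for a single tree on additive functions, which sums of trees represent easily. Safran et al. (2024) give an $O(1)$-Lipschitz function on the unit ball that networks with one hidden layer cannot approximate to a small constant error without exponential width or weights. Their target is an embedded inner product modulo two. Our target has to be concave and computed by an LP of linear size, and we obtain the optimal constant.

**Approximate degree and secret sharing:** Bogdanov et al. (2016) connect polynomial approximation with pairs of distributions that have equal small marginals. Bun and Thaler (2017) amplify approximate degree recursively, by encoding each variable sparsely and then compressing, and reach degree $n^{1-\gamma}$ for constant-depth circuits, for any $\gamma>0$. Sherstov (2022) obtains this degree for constant-width formulas in conjunctive normal form. These bounds are for Boolean functions, and do not provide the near-maximal distance between the two distributions that a Lipschitz target requires.

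We borrow the recursive plan of Bun and Thaler. Our encoding combines the sharing scheme of Shamir (1979), the use of Markov's polynomial inequality by Nisan and Szegedy (1994), and the routing of symbols through an expander by Alon et al. (1995). We remove large boxes by a random restriction, a method going back to Furst et al. (1984). Appendix B adapts the principle of Haramaty et al. (2018) that bounded independence plus noise fools products.

What is new is an amplification step that preserves the value of an LP *relaxation* up to an arbitrarily small additive loss. The losses are summable over an unbounded number of steps. This gives linear degree, linear LP size and a nearly maximal gap at the same time. We know of no earlier exponential lower bound for sums of trees on polynomial-size LPs at error proportional to $\rho r$.

## 3. Hard LP Construction

We first define the prediction problem. We then describe one amplification step, which consists of a random encoding of words and a matching extension of an LP. Throughout, $[R]=\{1,\dots,R\}$, $I(\cdot)$ is the indicator function, and norms of vectors are Euclidean.

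### 3.1 Similar LP Problems and Regression Models

Let $P$ be a nonempty polytope given by linear constraints. Its *size* is the total number of variables, constraints and nonzero coefficients, not counting sign constraints. Put

$$z(c)=\min_{x\in P}c^Tx,\qquad r=\max_{x\in P}\|x\|.$$

The function $z$ is concave and $r$-Lipschitz. As in the error bound of Banerjee and Roy, slack variables carry no cost and are left out of the norms.

Two problems with the same constraints are $\xi$-similar, for $\xi\in(0,1]$, if $\|c-c'\|\le\xi(\|c\|+\|c'\|)$. All costs in the ball with center $c_0$ and radius $\rho$ are therefore pairwise $\xi$-similar when

$$\rho\le\xi\|c_0\|/2. \tag{1}$$

**Definition 1** *A* box model *with $M$ terms and degree $D$ is a function*

$$f(c)=\sum_{l=1}^M I(c\in B_l)\,g_l(c),$$

*where each $B_l$ is a product of intervals and each $g_l$ is a real polynomial of degree at most $D$.*

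A sum of axis-aligned trees with $M$ constant leaves in total is a box model with $M$ terms and degree zero.

**Definition 2** *$M(n,\epsilon)$ is the least $M$ with the following property. For every polytope of size at most $n$ and every ball of costs, of any radius $\rho$, some sum of axis-aligned trees with at most $M$ constant leaves is within $\epsilon\rho r$ of $z$ throughout the ball.*

Our LPs measure how well a feasible solution can match a given word.

**Definition 3** *An* agreement program *of length $R$ over an alphabet $\Sigma$ is a system of linear constraints on nonnegative variables. Its data lie in $\{0,\pm1\}$ and it has an integer solution. Its variables are partitioned into* groups*, each of which sums to one in every feasible solution. The groups include the* outputs *$(u_{s,\sigma})_{\sigma\in\Sigma}$, one for each $s\in[R]$. For $y\in\Sigma^R$, let*

$$V^{\rm LP}(y)=\max\ \frac1R\sum_{s=1}^R u_{s,y_s},$$

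*the maximum being over feasible solutions. Let $V^{\rm IP}(y)$ be the maximum over integer solutions.*

We have $0\le V^{\rm IP}\le V^{\rm LP}\le1$. Changing a fraction of the symbols of $y$ changes either value by at most that fraction. Also, $r^2$ is at most the number of groups.

**Definition 4** *Two distributions on $\Sigma^R$ are* $h$-private *if they have the same marginal on every set of fewer than $h$ positions.*

### 3.2 Sparse Shares

One amplification step has a parameter $q\ge2^{43}$, which is a power of two. It takes an agreement program $\Pi$ of length $R$ over an alphabet with $2\le|\Sigma|\le2q$, and an integer $h$ with $1\le h\le R/q^{40}$. Set

$$L=q^2,\qquad t=q^4,\qquad p=q^{-19},\qquad a=q^{20},\qquad N=LR.$$

Let $\mathbb F$ be the field with $aL=q^{22}$ elements, and identify $\Sigma$ with a subset of $\mathbb F$.

For $\sigma\in\Sigma$ and $\pi\in[0,1]$, let $A_\sigma(\pi)$ be the law of the following vector, whose entries are indexed by $\lambda\in\mathbb F$. Choose an offset $w\in\mathbb F$ uniformly. Independently for each $\lambda$, let entry $\lambda$ be $\sigma\lambda+w$ with probability $\pi$, and blank otherwise.

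Two visible entries reveal $\sigma$. The next lemma shows that a very rare fault hides $\sigma$ from any $t$ entries.

**Lemma 5** *There are $\varphi\le5q^{-21}$ and distributions $G_\sigma$ such that the marginal of*

$$D_\sigma=(1-\varphi)A_\sigma(p)+\varphi\,G_\sigma$$

*on any set of at most $t$ entries does not depend on $\sigma$.*

**Proof**

Let $\mathcal Q$ be the space of real polynomials $Q$ of degree at most $t$ with $Q(0)=Q'(0)=0$, under the supremum norm on $[0,1]$. Markov's inequality states that $\|Q'\|_\infty\le2t^2\|Q\|_\infty$ on this interval for every polynomial of degree at most $t$. Applying it twice and using Taylor's theorem gives

$$|Q(p)|\le2t^4p^2\|Q\|_\infty\qquad(Q\in\mathcal Q).$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,1]$, of total variation $\|\nu\|\le2t^4p^2$, such that $Q(p)=\int Q\,d\nu$ on $\mathcal Q$. Define

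$$\widetilde G_\sigma=\sum_{\sigma'\in\Sigma}\int A_{\sigma'}(\pi)\,d|\nu|(\pi)-\int A_\sigma(\pi)\,d\nu(\pi).$$

This is a nonnegative measure. Its mass $g$ does not depend on $\sigma$, and $g\le(2q+1)\|\nu\|\le5q^{-21}$. Take $D_\sigma=(A_\sigma(p)+\widetilde G_\sigma)/(1+g)$, so that $\varphi=g/(1+g)$.

Let $E$ be an event determined by a set $T$ of at most $t$ entries, and fix $\sigma,\sigma'$. Conditioning on the set $U\subseteq T$ of visible entries gives

$$Q(\pi):=A_\sigma(\pi)(E)-A_{\sigma'}(\pi)(E)=\sum_{U\subseteq T}\pi^{|U|}(1-\pi)^{|T|-|U|}\,\Delta_U,$$

where the $\Delta_U$ do not depend on $\pi$. A single visible entry is uniform, so $\Delta_U=0$ for $|U|\le1$. Hence $Q\in\mathcal Q$, and

$$(1+g)\big(D_\sigma(E)-D_{\sigma'}(E)\big)=Q(p)-\int Q\,d\nu=0.\qquad\blacksquare$$

### 3.3 Encoding Rules

We call the positions $s\in[R]$ *sources* and introduce $N$ *relays*. Relay $i$ has $a$ edges $(i,j)$, $j\in[a]$, and edge $(i,j)$ ends at a source $\phi_j(i)$. Each map $\phi_j:[N]\to[R]$ is exactly $L$-to-one. Every source thus has $aL$ edges, which we label bijectively by elements $\lambda_{i,j}\in\mathbb F$. We choose the maps according to the following lemma, which is proved in Appendix A.

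**Lemma 6** *The maps can be chosen so that, for every set $S$ of at most $th/4$ relays, fewer than $h$ sources have more than $t$ edges into $S$.*

There are $q^{42}$ *messages* $(j,v)\in[a]\times\mathbb F$. Assign to them distinct polynomials $C_{j,v}$ of degree less than $42$ over $\mathbb F_q$. Two of these polynomials agree in at most $41$ points.

A word $y\in\Sigma^R$ is encoded by three rules.

- **Rule 1**: Each source $s$ independently draws a vector from $D_{y_s}$ and places entry $\lambda$ on its edge with label $\lambda$.
- **Rule 2**: Each relay independently selects one of its non-blank edges uniformly. If relay $i$ selects $(i,j)$, which carries $v$, its message is $(j,v)$. A relay whose edges are all blank uses a fixed message.
- **Rule 3**: A relay with message $(j,v)$ writes the $q$ symbols $C_{j,v}(\tau)$, $\tau\in\mathbb F_q$.

The result, $\mathrm{Enc}(y)$, is a word over $\mathbb F_q$ of length $R'=qN=q^3R$. Its positions are the pairs $(i,\tau)$.

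### 3.4 Extended Program

The program $\Pi'$ keeps all variables and constraints of $\Pi$. It adds nonnegative variables $\alpha$, $\beta$ and $u'$, subject to

$$\sum_{w\in\mathbb F}\alpha_{s,\sigma,w}=u_{s,\sigma},\qquad\quad\sum_{j,v}\beta_{i,j,v}=1, \tag{2}$$

$$\beta_{i,j,v}\le\sum_{\sigma\in\Sigma}\alpha_{\phi_j(i),\,\sigma,\,v-\sigma\lambda_{i,j}}, \tag{3}$$

$$u'_{(i,\tau),\sigma'}=\sum_{(j,v):\ C_{j,v}(\tau)=\sigma'}\beta_{i,j,v}, \tag{4}$$

for all values of the free indices. The variables $\alpha$ choose a line at each source, the variables $\beta$ choose a message at each relay, and $u'$ are the new outputs.

Every integer solution of $\Pi$ extends to one of $\Pi'$. To see this, choose any offset at each source and any edge at each relay. So $\Pi'$ is an agreement program, and we write $V'^{\rm LP}$ and $V'^{\rm IP}$ for its values.

There are $q^{44}R$ variables $\beta$. Each has one constraint (3), with at most $2q+1$ terms, and appears in $q$ constraints (4). The other contributions are smaller, and

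$$\operatorname{size}(\Pi')\le\operatorname{size}(\Pi)+q^{46}R. \tag{5}$$

The step adds $R+N+R'$ groups. If $\Pi$ has at most $2R$ groups, then $\Pi'$ has at most $(1+2/q)R'\le2R'$.

## 4. Theoretical Results

The main result is Theorem 11. Lemma 7 shows that one step increases privacy faster than it increases length. Lemma 8 shows that it nearly preserves the optimal values. Lemma 9 iterates the step. We then give the upper bounds in Lemma 10 and turn privacy into prediction error.

### 4.1 Relations between Encoded Words and Optimal Values

**Lemma 7** *If two distributions on $\Sigma^R$ are $h$-private, then their encodings are $(th/4)$-private. The ratio of privacy to length is thus multiplied by $q/4$.*

**Proof**

Fix at most $th/4$ positions of the encoding, and let $S$ be the set of their relays. Let $T$ be the set of sources with more than $t$ edges into $S$. By Lemma 6, $|T|<h$.

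Given $y$, the sources act independently. By Lemma 5, the entries that a source outside $T$ sends into $S$ have a law that does not depend on its symbol. The conditional law of the chosen positions therefore depends only on $(y_s)_{s\in T}$. This subword has the same law under both distributions. $\blacksquare$

The next lemma shows that the freedom to use fractional solutions gains almost nothing in a step.

**Lemma 8** *For every $y\in\Sigma^R$,*

$$\mathbb E\,V'^{\rm IP}(\mathrm{Enc}(y))\ge V^{\rm IP}(y)-\frac{50}q,\qquad\quad\mathbb E\,V'^{\rm LP}(\mathrm{Enc}(y))\le V^{\rm LP}(y)+\frac{50}q.$$

**Proof**

We first define an *ideal* word. Let each source $s$ draw from $A_{y_s}(p)$, with offset $w_s$. Let each relay $i$ select a uniform non-blank edge $(i,j_i)$, or a uniform edge if all its edges are blank. By symmetry, the $j_i$ are independent and uniform in $[a]$. Write $i\to s$ if $\phi_{j_i}(i)=s$, and in that case put

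$$v_i=y_s\lambda_{i,j_i}+w_s.$$

The ideal word is obtained by applying Rule 3 to the messages $(j_i,v_i)$.

Now replace each source's vector by a draw from $G_{y_s}$, independently with probability $\varphi$. Apply Rule 2 afresh at each relay that is adjacent to a replaced source or has only blank edges. The resulting word has the law of $\mathrm{Enc}(y)$. A given relay is affected with probability at most

$$a\varphi+(1-p)^a\le5/q+e^{-q}\le6/q.$$

Passing from the ideal word to $\mathrm{Enc}(y)$ therefore changes each expected value by at most $6/q$. It remains to analyze the ideal word.

Let $n_s$ be the number of relays with $i\to s$. It is a sum of independent indicators and has mean $L$. Hence $\mathbb E(n_s-L)_+\le\sqrt L=q$.

For the first inequality, take an integer solution attaining $V^{\rm IP}(y)$. Its outputs spell a word $\hat y$. Set $\alpha_{s,\hat y_s,w_s}=1$ for every $s$. For $i\to s$, set $\beta_{i,j_i,v}=1$ at $v=\hat y_s\lambda_{i,j_i}+w_s$. Set the remaining $\alpha$ and $\beta$ to zero and define $u'$ by (4). This integer solution matches all $q$ symbols of relay $i$ whenever $i\to s$ and $\hat y_s=y_s$. Its expected agreement with the ideal word is at least

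$$\frac1N\sum_{s:\ \hat y_s=y_s}\mathbb E\,n_s=V^{\rm IP}(y).$$

For the second inequality, fix the ideal word and take any feasible solution of $\Pi'$. By (2), (4) and the distance between the polynomials, its agreement with the word is at most

$$\frac1N\sum_i\beta_{i,j_i,v_i}+\frac{41}q.$$

For each source $s$, constraint (3) gives

$$\sum_{i\to s}\beta_{i,j_i,v_i}\le\sum_{\sigma,w}\alpha_{s,\sigma,w}\,\big|\{i\to s:\ \sigma\lambda_{i,j_i}+w=y_s\lambda_{i,j_i}+w_s\}\big|.$$

The labels at $s$ are distinct, and lines with different slopes meet once. The count is therefore at most $1$ if $\sigma\ne y_s$, and at most $n_s$ otherwise. The right side is consequently at most

$$n_su_{s,y_s}+1\le Lu_{s,y_s}+(n_s-L)_++1.$$

The variables inherited from $\Pi$ are feasible for $\Pi$. So the value $V'^{\rm LP}$ of the ideal word is at most

$$V^{\rm LP}(y)+\frac1N\sum_s\big((n_s-L)_++1\big)+\frac{41}q.$$

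The middle term has expectation at most $(q+1)/q^2\le2/q$. The total loss is at most $(6+2+41)/q$. $\blacksquare$

We now apply the step repeatedly, halving its parameter each time. The early steps are expensive per symbol, but they act on short words.

**Lemma 9** *Let $q\ge2^{43}$ be a power of two, and let $m$ be a sufficiently large power of two. There is an agreement program of length $m$ over $\mathbb F_q$, with size at most $q^{44}m$ and at most $(1+2/q)m$ groups. There are also $(m/q^{40})$-private distributions $\mu_0,\mu_1$ such that*

$$\mathbb E_{\mu_0}V^{\rm IP}\ge1-100/q,\qquad\quad\mathbb E_{\mu_1}V^{\rm LP}\le100/q.$$

**Proof**

Write $q=2^{\kappa_0}$. Let $\kappa_1$ be the largest integer with

$$2^{40\kappa_1}\prod_{\kappa=\kappa_0}^{\kappa_1}2^{3\kappa}\le m,$$

and put $R=m/\prod_{\kappa=\kappa_0}^{\kappa_1}2^{3\kappa}$. Then $R$ is a power of two, and $2^{40\kappa_1}\le R<2^{43(\kappa_1+1)}\le2^{44\kappa_1}$.

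Start with the binary program $u_{s,0}=1$, $u_{s,1}=0$ of length $R$, and with the point masses on the all-zero and all-one words. These are $1$-private and have values $1$ and $0$. Apply the step with parameters $2^\kappa$ for $\kappa=\kappa_1,\kappa_1-1,\dots,\kappa_0$. Each input alphabet has at most $2^{\kappa+1}$ symbols, as required, and the final length is $m$.

Let $R_\kappa$ be the input length of step $\kappa$. In that step we use $h=\gamma_\kappa R_\kappa$, where

$$\gamma_{\kappa_1}=1/R,\qquad\quad\gamma_{\kappa-1}=\min\{2^{\kappa-2}\gamma_\kappa,\ 2^{-40(\kappa-1)}\}.$$

Each such $h$ is a positive integer and is at most $R_\kappa/2^{40\kappa}$. By Lemma 7 and induction, the distributions entering step $\kappa$ are $h$-private.

The deficit $\log_2(2^{-40\kappa}/\gamma_\kappa)$ starts at no more than $4\kappa_1$. Step $\kappa$ lowers it by $\kappa-42$ until it reaches zero, where it stays. For large $m$ we have $\sum_{\kappa=\kappa_0}^{\kappa_1}(\kappa-42)\ge4\kappa_1$. The final ratio of privacy to length is therefore $2^{-40(\kappa_0-1)}\ge q^{-40}$.

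By Lemma 8, the total loss in either value is at most $\sum_{\kappa\ge\kappa_0}50/2^\kappa=100/q$.

By (5), step $\kappa$ adds at most $2^{46\kappa}R_\kappa$ to the size. This quantity equals $q^{43}m$ at $\kappa_0$. From $\kappa$ to $\kappa+1$ it is multiplied by $2^{46-3(\kappa+1)}\le1/2$. The initial program has size $6R\le m$, so the total is at most $q^{44}m$. The bound on the groups follows from Section 3.4. $\blacksquare$

### 4.2 Performance Bounds

We begin with what is always achievable. The arguments are standard.

**Lemma 10** *On every ball of costs, some affine function is within $\rho r/2$ of $z$. Moreover, for $0<\eta,\epsilon\le1/2$,*

$$M(n,\tfrac12+\eta)=O\big(\eta^{-1}n\log(n/\eta)\big),\qquad\quad M(n,\epsilon)\le(9/\epsilon)^n.$$

**Proof**

We may assume that there are exactly $n$ variables. Let $X$ be a finitely supported random point of the ball, with mean $c$. Then $\mathbb E\|X-c\|^2\le\mathbb E\|X-c_0\|^2\le\rho^2$, so $\mathbb E\,z(X)\ge z(c)-\rho r$.

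The convex hull of the graph of $z$ over the ball is thus disjoint from the open convex set $\{(c,s):s<z(c)-\rho r\}$. A separating hyperplane cannot be vertical, because this set projects onto all of $\mathbb R^n$. We obtain an affine function $\ell$ with $\ell\le z$ on the ball and $\ell\ge z-\rho r$ everywhere. The function $\ell+\rho r/2$ proves the first claim. Since $z(c)\ge-r\|c\|$, the gradient of $\ell$ has norm at most $r$.

Put $\tau=\eta\rho/(2\sqrt n)$. Round each coordinate of $c-c_0$ toward zero, to the set $\{0\}\cup\{\pm\tau(1+\eta/2)^j:j\ge0\}$. This moves $c$ by at most $\tau\sqrt n+\eta\rho/2=\eta\rho$. The affine function evaluated at the rounded point is a sum of $n$ one-variable trees, each with $O(\eta^{-1}\log(n/\eta))$ leaves.

For the last claim, use a grid of side $\epsilon\rho/\sqrt n$. The cells that meet the ball lie in a ball of radius $2\rho$, whose volume is at most $(2\pi e/n)^{n/2}(2\rho)^n$. So there are at most $(9/\epsilon)^n$ of them. One tree with a leaf for each such cell separates them, and $z$ varies by at most $\epsilon\rho r$ on a cell. $\blacksquare$

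**Theorem 11** *For every $\eta\in(0,1/2)$ there is $\delta>0$ such that, for all sufficiently large $n$, some polytope $P$ of size at most $n$, with constraint data in $\{0,\pm1\}$, has the following property.*

*For every $\xi\in(0,1]$ and $\epsilon\in(0,\frac12-\eta]$, there are a ball of pairwise $\xi$-similar costs, of radius $\rho$, and a finitely supported distribution on that ball, such that*

$$\mathbb E\,|f(c)-z(c)|>\epsilon\rho r$$

*for every box model $f$ with at most $\epsilon^{-\delta n}$ terms and degree at most $\delta n$. The same holds with $z(c)$ replaced by the minimum over the integer points of $P$.*

**Proof**

Fix a power of two $q\ge\max\{2^{43},103/\eta\}$. Let $m$ be the largest power of two with $q^{44}m\le n$, and put $k=m/q^{40}>n/(2q^{84})$. Take $P,\mu_0,\mu_1$ from Lemma 9, so that $r\le\sqrt{(1+2/q)m}$.

Let $c_0$ be one on the final outputs and zero elsewhere. For $\theta>0$ and $y\in\mathbb F_q^m$, obtain $c(y)$ from $c_0$ by subtracting $\theta$ from the cost of each output $(i,y_i)$. Then

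$$z(c(y))=m-\theta m\,V(y), \tag{6}$$

where $V$ is $V^{\rm LP}$ or $V^{\rm IP}$ according to the target. In both cases, $\mathbb E_{\mu_0}V-\mathbb E_{\mu_1}V\ge1-200/q$. The radii used below are proportional to $\theta$, so (1) holds once $\theta$ is small enough.

For any two distributions of costs, the mean error under their equal mixture satisfies

$$\mathbb E|f-z|\ge\tfrac12\big(|\mathbb E_0z-\mathbb E_1z|-|\mathbb E_0f-\mathbb E_1f|\big). \tag{7}$$

For a box $B$, the set of words with $c(y)\in B$ is either empty or a product $\prod_iY_i$ of nonempty sets. Call $B$ *wide* if this set is nonempty and at least $k/2$ of the $Y_i$ are proper subsets of $\mathbb F_q$. Suppose that $B$ is not wide and that $g$ is a polynomial of degree at most $k/2$. Then $I(c(y)\in B)\,g(c(y))$ is a sum of functions that each depend on fewer than $k$ symbols. It has the same mean under any two $k$-private distributions. We remove the wide boxes in two ways, for models of degree at most $k/2$.

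*Case 1: error near one half.* Take $\rho=\theta\sqrt m$. Let $\omega$ be a random restriction that overwrites each position, independently with probability $1/q$, by a uniform symbol. Write $y^\omega$ for the resulting word. The test cost is $c(y^\omega)$, where $y$ is drawn from $(\mu_0+\mu_1)/2$ independently of $\omega$.

At each position where $Y_i$ is proper, $\omega$ writes a symbol outside $Y_i$ with probability at least $q^{-2}$. A wide box therefore contains some point $c(y^\omega)$ with probability at most $e^{-k/(2q^2)}$. Suppose that $f$ has at most

$$M_1=e^{k/(2q^2)}/q$$

terms. Then, with probability at least $1-1/q$, all its wide terms vanish on all restricted words. For such $\omega$ the restricted distributions are still $k$-private, so $f$ has the same mean under both.

Put $\Gamma(\omega)=\mathbb E_{\mu_1}z(c(y^\omega))-\mathbb E_{\mu_0}z(c(y^\omega))$. By (6), $\Gamma\le\theta m$. The restriction changes an expected fraction of at most $1/q$ of the symbols, so

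$$\mathbb E\,\Gamma\ge\theta m(1-202/q). \tag{8}$$

Apply (7) for each good $\omega$, and use $\theta m\ge(1-1/q)\rho r$. This gives

$$\mathbb E|f-z|\ge\tfrac12\theta m(1-203/q)\ge\tfrac12(1-204/q)\rho r>(\tfrac12-\eta)\rho r.$$

*Case 2: small error.* Put $K=\lfloor1/(15\sqrt q\,\epsilon)\rfloor$, and draw $\psi$ uniformly from $\{0,\dots,K-1\}^m$. Obtain $c(y,\psi)$ from $c(y)$ by adding $2\theta\psi_i$ to all $q$ output costs at position $i$. These costs lie within $\rho=2K\theta\sqrt{mq}$ of $c_0$. Each output group sums to one, so the shift adds $2\theta\sum_i\psi_i$ to the optimal value. The test cost is $c(y,\psi)$, with $y$ drawn as before.

For fixed $\psi$, define the sets $Y_i$ and wide boxes using $c(y,\psi)$. The set $Y_i$ can be nonempty and proper only if one of the at most $2q$ endpoints of the box at position $i$ lies in

$$[\,1+2\theta\psi_i-\theta,\ 1+2\theta\psi_i\,].$$

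These intervals are disjoint for different values of $\psi_i$. The event thus has probability at most $2q/K$, independently over $i$. A given box is wide with probability at most $2^m(2q/K)^{k/2}$.

Since $m=q^{40}k$ and $K$ grows as $1/\epsilon$, there is $\epsilon_0\in(0,1/2)$, depending only on $q$, such that

$$\epsilon^{-k/4}\cdot2^m(2q/K)^{k/2}\le\tfrac12\qquad\text{for all }\epsilon\le\epsilon_0.$$

For such $\epsilon$, a model with at most $\epsilon^{-k/4}$ terms has no wide box with probability at least $1/2$. By (7),

$$\mathbb E|f-z|\ge\tfrac14\theta m(1-200/q)>\theta m/5\ge\epsilon\rho r,$$

where the last step uses $\rho r\le3K\sqrt q\,\theta m$.

Finally, choose $\delta$ so that $\delta n\le k/4$ and $\epsilon_0^{-\delta n}\le M_1$ for all large $n$. Use Case 2 for $\epsilon\le\epsilon_0$ and Case 1 otherwise. $\blacksquare$

Lemma 10 and Theorem 11 give the threshold stated in the introduction.

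**Corollary 12** *Fix $\eta\in(0,1/2)$. Then $M(n,\frac12+\eta)=O(n\log n)$. For all sufficiently large $n$ and all $\epsilon\in(0,\frac12-\eta]$,*

$$\epsilon^{-\delta n}\le M(n,\epsilon)\le\epsilon^{-5n}.$$

One may suspect that axis-aligned splits are to blame. The same example also defeats oblique splits, provided that the depth and total weight are limited.

**Theorem 13** *For every $\eta\in(0,1/2)$ there is $\delta'>0$ such that the following holds for all sufficiently large $n$, with the polytope, ball and distribution of Case 1 above. Let*

$$f=a_0+\sum_l a_lH_l$$

*be a finite sum in which each $H_l$ is a product of at most $\delta'n/\log_2n$ halfspace indicators, and $\sum_{l\ge1}|a_l|\le2^{\delta'n}\rho r$. Then $\mathbb E|f-z|>(\frac12-\eta)\rho r$, for both the LP and the integer optimum.*

**Proof**

A *product test* is a function $\prod_if_i(y_i)$ with complex $f_i$ satisfying $|f_i|\le1$. Appendix B shows that its means under the two noisy distributions of $y^\omega$ differ by at most

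$$4\exp\big(-k^2/(144q^2m)\big)=4\exp\big(-m/(144q^{82})\big). \tag{9}$$

On the costs $c(y)$, a halfspace indicator is a threshold function of the $mq$ Boolean variables $I(y_i=\sigma)$. Every threshold function of $d$ Boolean variables has a representation with integer weights and threshold of magnitude $2^{O(d\log d)}$ (Muroga et al., 1961). The indicator therefore tests whether an integer sum $\sum_iw_i(y_i)$ lies in an interval modulo some $Q=2^{O(mq\log(mq))}$.

The Fourier coefficients of an interval in $\mathbb Z_Q$ have absolute sum $O(\log Q)$, which is at most $m^2$ for large $m$. Each character, evaluated at $\sum_iw_i(y_i)$, is a product test. Product tests are closed under multiplication. Hence $f-a_0$ is a combination of product tests whose coefficients have absolute sum at most $2^{3\delta'n}\rho r$.

For small $\delta'$ and large $n$, (9) now gives $|\mathbb E_0f-\mathbb E_1f|\le\rho r/q$. By (7) and (8), the mean error is at least $\frac12(1-204/q)\rho r$. $\blacksquare$

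## 5. Consequences for Repeated Problems

Boost-LP does not predict the optimal value directly. It builds a predictor vector $(d,c)$, where $d$ is a candidate basic solution. It evaluates a sum $f_i$ of $W$ trees with $J$ leaves for each variable, and forms $z^e=\sum_ic_if_i(d,c)$.

**Corollary 14** *Take the polytope, ball and test distribution of Theorem 11, and train Boost-LP on any number of problems whose costs lie in that ball. If $n(WJ+1)\le\epsilon^{-\delta n}$, then its regression estimate satisfies $\mathbb E|z^e-z|>\epsilon\rho r$.*

**Proof**

Fix the training data and all random choices of the algorithm. Algorithm 1 of Banerjee and Roy computes $d$ from the test constraints and the similar training problems. The test cost enters only through the similarity condition, which every pair of costs in the ball satisfies. So $d$ is the same for all test costs. Allowing an initial constant in each $f_i$, the estimate $z^e$ is a box model of degree one with at most $n(WJ+1)$ terms. $\blacksquare$

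Consequently, unless $WJ$ is exponential in $n$, no error bound valid for all LPs can be below $(\frac12-\eta)\rho r$. This holds for every loss function, shrinkage parameter and density of training points, and it applies to the margin used for pruning. The corollary concerns the regression estimate. It does not restrict answers obtained by falling back on an exact solver.

For scale, take $\xi=0.1$, the value used in the experiments of Banerjee and Roy, and $\theta=0.1$ in Case 1. Every nonzero cost is then $1$ or $0.9$, and every optimal value lies in $[0.9m,m]$. The constant prediction $0.95m$ errs by at most $0.05m$. Every box model covered by that case has mean error at least $0.05m(1-203/q)$.

Theorem 13 covers several alternatives to boosting. On a finite set, a function $\chi(w^Tc)$ is a constant plus a combination of halfspace indicators, with total weight at most the variation of $\chi$ over the relevant range. Since $\|c(y)\|$ is constant, the squared distance from $c(y)$ to a fixed center is affine in $c(y)$. The theorem therefore applies to networks with one hidden layer and to radial kernel expansions, whenever the variations of their terms sum to at most $2^{\delta'n}\rho r$.

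## 6. Conclusions

We have determined the worst-case size of a sum of trees that predicts the optimal values of similar LP problems. Near-linear size gives error slightly above $\rho r/2$. For error $\epsilon\rho r$ with $\epsilon$ bounded below $1/2$, the logarithm of the required size is $\Theta(n\log(1/\epsilon))$, as it is for a lookup table. Similarity, sparsity and concavity together therefore cannot justify a better guarantee. The good accuracy reported for Boost-LP must come from further structure in the problems or in their distribution.

Our example is artificial, its graphs are chosen at random, and its constants put it far beyond practical dimensions. It would be useful to know whether the threshold persists for natural classes such as network flows. Two other open questions are the behavior at $\epsilon=1/2$ exactly and whether the weight restriction in Theorem 13 can be removed.

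## Appendix A.

We prove Lemma 6. Choose the $\phi_j$ independently and uniformly among the $L$-to-one maps. Put $k=th/4$ and $\gamma=h/R\le a^{-2}$, and note that $h\le k\le N$. If the lemma fails, then some set $S$ of exactly $k$ relays and some set $T$ of $h$ sources are joined by at least $th=4k$ edges.

Under one map, $l$ specified distinct relays all land in $T$ with probability at most $\gamma^l$, because the sampling is without replacement. Different maps are independent. The failure probability is thus at most

$$\binom Rh\binom Nk\binom{ak}{4k}\gamma^{4k}.$$

We have $\binom Rh\le(e/\gamma)^k$ and $\binom{ak}{4k}\le(ea/4)^{4k}$. Also, $\binom Nk\le(4e/(q^2\gamma))^k\le\gamma^{-k}$. The product is at most

$$\big(e^5a^4\gamma^2/256\big)^k<1.\qquad\blacksquare$$

## Appendix B.

We prove (9). Let $F_i(\sigma)$ be the mean of $f_i$ after the noise is applied to the symbol $\sigma$. We must compare the means of $\prod_iF_i(y_i)$ under $\mu_0$ and $\mu_1$. Let $d_i$ be the diameter of the range of $f_i$.

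The noisy symbol takes every value with probability at least $q^{-2}$. The variance of $f_i$ under the noise is therefore at least $d_i^2/(2q^2)$. Hence $|F_i|^2\le1-d_i^2/(2q^2)$, and $|F_i|\le\exp(-d_i^2/(4q^2))$.

If $\sum_id_i\ge k/6$, then $\sum_id_i^2\ge k^2/(36m)$. The product is then at most $\exp(-k^2/(144q^2m))$ in modulus everywhere, and (9) follows.

Otherwise, write $F_i=F_i(0)+E_i$, where $|F_i(0)|\le1$ and $|E_i|\le d_i$, and expand the product. By privacy, the terms with fewer than $k$ factors $E_i$ have equal means under $\mu_0$ and $\mu_1$. The remaining terms contribute at most

$$2\sum_{j\ge k}\frac{(k/6)^j}{j!}\le2\sum_{j\ge k}(e/6)^j\le4\cdot2^{-k}$$

to the difference. Since $k\le m$, this also implies (9). $\blacksquare$
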